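\documentclass[11pt]{article}
\usepackage{amsthm,amssymb,amsmath,enumitem}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exm}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PM}{\mathcal P(M)}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dv}{div}

\title{\Large\bf Online learning with the Wasserstein loss under measure contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies online prediction of probability measures with the squared Wasserstein loss. The outcomes have bounded densities on a compact geodesic space with the measure contraction property \textsc{mcp}$(0,p)$. We show that the Wasserstein distance to the reference measure, raised to the power $(2p+1)/(p+2)$, is convex along mixtures, and that this power is optimal. The same argument makes the loss expconcave. Nevertheless, the regret can be polynomial, with worst-case exponent $\frac12-\frac1{2p}+O(p^{-2})$. The upper bound uses exponential weights, and the lower bound holds in a normed space. The regret becomes logarithmic under a lower Alexandrov curvature bound.
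\end{abstract}

\section{Introduction}
In online convex optimization, expconcave losses lead to logarithmic regret on finite-dimensional decision sets \citep{HAK}. \citet{Paris} extended this principle to geodesic spaces, where the role of the dimension is played by the measure contraction property (\textsc{mcp}) of the decision set. His last example is the Wasserstein space with the loss $W_2^2$. The regret bounds do not cover it, because this space has infinite dimension and this loss is not geodesically convex. In this paper we move the assumption from the decision set $\PM$ to the underlying space $M$, and ask: \emph{what does measure contraction of $M$ imply for learning in $\PM$ with the Wasserstein loss?}

The task is to predict a sequence of distributions almost as well as their Wasserstein barycenter \citep{AC}. Measure contraction is a weak requirement on the ground metric. It holds for convex bodies with any norm, for compact Riemannian manifolds, and for many singular or sub-Riemannian spaces.

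Convexity of the loss alone gives a regret of order $\sqrt{n\ln n}$ after $n$ rounds. We find that \textsc{mcp}$(0,p)$ forces more convexity, and that for outcomes with bounded densities the worst-case regret exponent $\gamma_p$ satisfies
\begin{equation}\label{eq:gamma}
\frac12-\frac1{2p-2}\le\gamma_p\le\frac12-\frac1{2p+2}\qquad(p=4,5,\dots).
\end{equation}
With a lower bound on sectional curvature, in the sense of Alexandrov, the regret drops to $O(\ln n)$. The difference is already visible on a square: the regret is $O(\ln n)$ for the Euclidean norm and at least of order $n^{1/5}$ for the $\ell_1$ norm.

The closest results in online learning concern mixability. \citet{KVB} prove it for transport costs on the line. \citet[Lemma 3.8]{Paris} obtains a Euclidean version with a multiplicative factor, assuming strongly convex Kantorovich potentials. Quantitative convexity of $W_2^2$ along mixtures appears in the stability theory of optimal transport. We refer to \citet{CDM} for Euclidean domains, to \citet{CDK} and \citet{Ford} for recent second variation and coercivity estimates there, and to \citet{KLM} and \citet{HZ} for stability on manifolds and \textsc{rcd} spaces. These works use a Riemannian structure, at least infinitesimally. Our subject is what remains without one. To our knowledge, the optimal power in Theorem \ref{thm:convex} and both bounds in \eqref{eq:gamma} are new.

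Our main tool bounds the average variance of exponential weights built from squared distances. In a Euclidean space such a bound is an integration by parts, and \citet[Lemma 2.8]{HZ} prove a heat kernel analogue on \textsc{rcd} spaces. We derive it by contracting random transport cells toward their sites. This quantifies an idea used to prove the existence of optimal maps \citep[see][]{CH}. The forecaster combines the universal portfolio \citep{Cover,BK}, surrogate losses \citep{HEK} and the stratified sampling of \citet{Mak}.

Section \ref{sec:prelim} fixes notation, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}
Throughout, $(M,d)$ is a compact geodesic space of diameter $D>0$, $\PM$ is its set of Borel probability measures, and $m\in\PM$ is a reference measure.

\subsection{Online optimization with the Wasserstein loss}
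Let $W_1$ and $W_2$ be the Wasserstein distances on $\PM$. In round $t$ the player announces $\mu_t\in\PM$, then sees an outcome $\nu_t\in\PM$ and pays $\ell_t(\mu_t)$, where $\ell_t:=W_2^2(\cdot,\nu_t)$. The regret is
\[R_n:=\sum_{t=1}^n\ell_t(\mu_t)-\min_{\mu\in\PM}\sum_{t=1}^n\ell_t(\mu).\]
Convexity on $\PM$ always refers to mixtures $(1-t)\mu+t\mu'$. A function $\ell$ is $\beta$-expconcave if $e^{-\beta\ell}$ is concave.

By Kantorovich duality \citep[Theorem 5.10]{Vil}, each pair $(\mu,\nu)$ has a \emph{potential}, a function of the form $\psi(y)=\min_x\{d^2(x,y)-\varphi(x)\}$ such that
\begin{equation}\label{eq:sub}
W_2^2(\mu',\nu)\ge W_2^2(\mu,\nu)+\int\psi\dd(\mu'-\mu)\qquad\text{for all }\mu'\in\PM.
\end{equation}
Potentials are $2D$-Lipschitz and have oscillation at most $D^2$. In particular, $W_2^2(\cdot,\nu)$ is $2D$-Lipschitz with respect to $W_1$.

\subsection{Alexandrov curvature bounds}
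For $\kappa\le0$, let $M^2_\kappa$ be the plane of constant curvature $\kappa$. We write $\mathrm{curv}(M)\ge\kappa$ if, in every geodesic triangle, the distance from a vertex to a point of the opposite side is at least the corresponding distance in the triangle of $M^2_\kappa$ with the same side lengths. In that case we set
\[\zeta:=\frac{\sinh(D\sqrt{-\kappa})}{D\sqrt{-\kappa}}\qquad(\zeta:=1\text{ if }\kappa=0).\]

\subsection{The measure contraction property}
For $y\in M$, $\lambda\in(0,1]$ and a compact set $A\subset M$, define the compact set
\[A^\lambda_y:=\{z:\ d(y,z)=\lambda d(y,x)\text{ and }d(z,x)=(1-\lambda)d(y,x)\text{ for some }x\in A\}.\]
The only consequence of \textsc{mcp}$(0,p)$ \citep{Ohta,Sturm} that we use is
\begin{equation}\label{eq:mcp}
m(A^\lambda_y)\ge\lambda^pm(A)\qquad\text{for all such }y,\lambda,A.
\end{equation}

\begin{exm}\label{ex:mcp}
(1) A convex body in $\R^p$, with any norm and the uniform measure, satisfies \eqref{eq:mcp} by scaling. So does $[0,1]$ with the measure $px^{p-1}\dd x$, for any real $p\ge1$.

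(2) If $\kappa<0$, then \textsc{mcp}$(\kappa,N)$ implies \eqref{eq:mcp} with $p=1+(N-1)u\coth u$, where $u=D\sqrt{-\kappa/(N-1)}$. Indeed, $\sinh(\lambda v)\ge\lambda^{u\coth u}\sinh v$ for $0\le v\le u$. This covers compact Riemannian manifolds and compact finite-dimensional Alexandrov spaces.
\end{exm}

\section{Results}\label{sec:results}
We work under two assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1}\textbf{Measure contraction}\\ The space $(M,d,m)$ satisfies \eqref{eq:mcp} for some $p\ge1$.
\item\label{A2}\textbf{Bounded densities}\\ There is $K\ge1$ such that every outcome satisfies $\nu_t\le Km$.
\end{enumerate}
The densities need not be bounded below, and their supports are arbitrary. We denote by $R^*_n(M,K)$ the minimax value of $R_n$ under \ref{A2}, and set
\[\beta:=\frac{3}{2(p+2)KD^2}.\]

\subsection{Convexity along mixtures}
The function $W_2^2(\cdot,m)$ is convex on every metric space. Measure contraction lowers the power that is needed.

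\begin{thm}\label{thm:convex}
Assume \ref{A1}.
\begin{enumerate}[label=\rm(\arabic*)]
\item The function $\mu\mapsto W_2(\mu,m)^{\frac{2p+1}{p+2}}$ is convex on $\PM$.
\item If $\nu\in\PM$ and $\nu\le Km$, then $W_2^2(\cdot,\nu)$ is $\beta$-expconcave on $\PM$.
\end{enumerate}
\end{thm}

\begin{pro}\label{pro:sharp}
For every $p\ge1$, the power in {\rm(1)} cannot be replaced by a smaller positive number. For all $p,K\ge1$, the constant in {\rm(2)} cannot be replaced by a number larger than $(1+2/p)\beta$.
\end{pro}

By Jensen's inequality, every probability measure $P$ on $\PM$, with mean $\bar\mu=\int\mu\dd P(\mu)$, therefore satisfies
\[W_2^2(\bar\mu,\nu)\le-\frac1\beta\ln\int e^{-\beta W_2^2(\mu,\nu)}\dd P(\mu)\qquad\text{whenever }\nu\le Km.\]
This is a counterpart of \citet[Lemma 3.8]{Paris}, with the mean in place of the barycenter, no multiplicative factor and no condition on $P$. It gives bounded regret against finitely many experts. We now turn to regret against all of $\PM$.

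\subsection{The forecaster}
\begin{defi}\label{def:forecaster}
Given the horizon $n$, let $k:=\lceil n^{p/(2p+2)}\rceil$. Let $\Pi_1$ be the law of $\sum_{i=1}^{2k}w_i\delta_{y_i}$, where $w$ is uniform on the simplex, each $y_i$ has law $m$, and all are independent. In round $t$, predict
\[\mu_t:=\int\mu\dd\Pi_t(\mu).\]
Then choose a potential $\psi_t$ for $(\mu_t,\nu_t)$ and set
\[\mathrm d\Pi_{t+1}:=(1-\beta g_t)\dd\Pi_t,\qquad g_t(\mu):=\int\psi_t\dd(\mu-\mu_t).\]
\end{defi}
Since $|\beta g_t|\le\beta D^2\le1/2$ and $\int g_t\dd\Pi_t=0$, each $\Pi_t$ is a probability measure. These are the exponential weights of the surrogate losses $-\beta^{-1}\ln(1-\beta g_t)$.

\subsection{Regret bounds}
\begin{thm}\label{thm:upper}
Assume \ref{A1} and \ref{A2}. The forecaster of Definition \ref{def:forecaster} satisfies
\[R_n\le\frac{11+2(p+1)\ln n}{\beta}\,\Big\lceil n^{\frac12-\frac1{2p+2}}\Big\rceil.\]
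\end{thm}

A sectional curvature bound leads to a much smaller regret.

\begin{pro}\label{pro:log}
Assume \ref{A1}, \ref{A2} and $\mathrm{curv}(M)\ge\kappa$ for some $\kappa\le0$. If each $\mu_t$ minimizes $\sum_{s<t}\ell_s$ over $\PM$, then
\[R_n\le D^2+pK\zeta^2D^2(1+\ln n).\]
\end{pro}

Our main result shows that this extra assumption cannot be dropped, and that Theorem \ref{thm:upper} is close to optimal.

\begin{thm}\label{thm:lower}
For every integer $p\ge4$, there are a norm on $\R^p$ and a convex body $M\subset\R^p$ such that, with $m$ uniform on $M$ and $K=2\cdot3^p$,
\[R^*_n(M,K)\ge n^{\frac12-\frac1{2p-2}-o(1)}\qquad\text{as }n\to\infty.\]
\end{thm}

The space does not depend on $n$, and the bound also holds in expectation for randomized players. Let $\gamma_p$ be the smallest number such that $R_n^*(M,K)\le n^{\gamma_p+o(1)}$ for every $K$ and every space satisfying \ref{A1}. Theorems \ref{thm:upper} and \ref{thm:lower} give \eqref{eq:gamma}, hence
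\[\gamma_p=\frac12-\frac1{2p}+O\Big(\frac1{p^2}\Big).\]

\begin{rem}
We do not determine $\gamma_p$ exactly. We also do not know whether Riemannian manifolds admit a logarithmic bound that depends on the curvature only through a lower Ricci bound.
\end{rem}

\subsection{Example: the square}
Let $M=[-2,2]^2$ with the uniform measure. For the Euclidean norm, Proposition \ref{pro:log} gives $R_n^*(M,K)=O(\ln n)$. Changing only the norm makes the regret polynomial.

\begin{pro}\label{pro:square}
For the $\ell_1$ norm on $M=[-2,2]^2$, there are $c,C>0$ such that, for all large $n$,
\[c\,n^{1/5}\le R^*_n(M,6)\le C\,n^{1/3}\ln n.\]
\end{pro}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:convex}}
The proof rests on three lemmas. Fix distinct points $y_1,\dots,y_k\in M$, a vector $f\in\R^k$ and $\eta>0$. Put $a_i(z):=d(z,y_i)$ and
\[\pi_i(z):=\frac{e^{-(a_i^2(z)+f_i)/\eta}}{\sum_je^{-(a_j^2(z)+f_j)/\eta}}.\]
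The symbols $\E_\pi$, $\Var_\pi$ and $\Cov_\pi$ refer to an index drawn from $\pi(z)$, so they produce functions of $z$.

Continuous functions $\Gamma_{ij}:M\to\R_+$ with $\Gamma_{ii}=0$ are called \emph{margins} if, for some constant $C$,
\begin{equation}\label{eq:margin}
a_j^2(z)-a_i^2(z)\ge\lambda\big(a_j^2(x)-a_i^2(x)\big)+\tau\Gamma_{ij}(z)-C\tau^2
\end{equation}
for all $i,j$, all $\lambda=1-\tau\in[1/2,1]$, all $x\in M$ and all $z\in\{x\}^\lambda_{y_i}$.

\begin{lem}\label{lem:margin}
{\rm(1)} The functions $(a_i-a_j)^2$ are margins.

{\rm(2)} If $\mathrm{curv}(M)\ge\kappa$, the constants $d^2(y_i,y_j)/\zeta^2$ are margins.
\end{lem}
\begin{proof}
Write $a=a_i(z)$ and $b=a_j(z)$. Then $a_i(x)=a/\lambda$ and $d(z,x)=\tau a/\lambda$.

(1) The triangle inequality gives $a_j(x)\le b+\tau a/\lambda$, so
\[\lambda\big(a_j^2(x)-a_i^2(x)\big)\le\lambda b^2+2\tau ab-(1+\tau)a^2=b^2-a^2-\tau(a-b)^2.\]

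(2) If $a=0$, then $x=z=y_i$ and the claim is clear. Otherwise, let $\bar y_i,\bar z,\bar y_j$ be a comparison triangle in $M^2_\kappa$, with angle $\vartheta$ at $\bar z$ (arbitrary if $b=0$). Extend the side from $\bar y_i$ to $\bar z$ by the length $\tau a/\lambda$, to a point $\bar x$. In a model triangle, the distance from a vertex to a given interior point of the opposite side increases strictly with each of the two sides at that vertex. The curvature bound for the triangle $y_j,y_i,x$ thus gives $a_j(x)\le d(\bar x,\bar y_j)$. By Taylor's formula in $M_\kappa^2$,
\[a_j^2(x)\le b^2+2b\,\frac{\tau a}\lambda\cos\vartheta+C\tau^2,\]
where $C$ depends only on $\kappa$ and $D$. Since $1/\lambda\ge1+\tau$, we get
\[\lambda\big(a_j^2(x)-a_i^2(x)\big)\le b^2-a^2-\tau(a^2+b^2-2ab\cos\vartheta)+C\tau^2.\]
The exponential map at $\bar z$ is $\zeta$-Lipschitz on the ball of radius $D$. Hence $a^2+b^2-2ab\cos\vartheta\ge d^2(y_i,y_j)/\zeta^2$.
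\end{proof}

\begin{lem}\label{lem:key}
Assume \ref{A1}, let $\Gamma_{ij}$ be margins, and let $q\in\{0,2\}$, with $a_i^0:=1$. Then
\begin{equation}\label{eq:key}
\int\Big(\sum_{i,j}\pi_i\pi_ja_i^q\Gamma_{ij}+\Cov_\pi(a^q,a^2)\Big)\dd m\le(p+q)\,\eta\int\E_\pi(a^q)\dd m.
\end{equation}
In particular,
\begin{equation}\label{eq:var}
\frac1\eta\int\Var_\pi(a^2)\dd m\le c_p\int\E_\pi(a^2)\dd m,\qquad c_p:=\frac{2(p+2)}3.
\end{equation}
\end{lem}
\begin{proof}
Let $\xi_1,\dots,\xi_k$ be independent standard Gumbel variables. Recall that, for $h\in\R^k$, the index $i$ maximizes $h_j+\xi_j$ with probability $e^{h_i}/\sum_je^{h_j}$. Put $\tilde f_i=f_i-\eta\xi_i$ and consider the random compact sets
\begin{align*}
A_i&:=\{\lambda a_i^2+\tilde f_i\le\lambda a_j^2+\tilde f_j\ \text{ for all }j\ne i\},\\
B_i&:=\{a_i^2+\tilde f_i+\tau\Gamma_{ij}-C\tau^2\le a_j^2+\tilde f_j\ \text{ for all }j\ne i\}.
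\end{align*}
By \eqref{eq:margin}, $(A_i)^\lambda_{y_i}\subset B_i$. Applying \eqref{eq:mcp} to $A_i\cap\{a_i\ge s\}$ gives
\[m(B_i\cap\{a_i\ge\lambda s\})\ge\lambda^pm(A_i\cap\{a_i\ge s\})\qquad(s\ge0).\]
Therefore $\int_{B_i}a_i^q\dd m\ge\lambda^{p+q}\int_{A_i}a_i^q\dd m$. Sum over $i$ and take expectations:
\[\int\sum_i\frac{a_i^q\,\pi_i}{\pi_i+\sum_{j\ne i}\pi_je^{(\tau\Gamma_{ij}-C\tau^2)/\eta}}\dd m\ \ge\ (1-\tau)^{p+q}\int\frac{\sum_ia_i^q\pi_ie^{\tau a_i^2/\eta}}{\sum_j\pi_je^{\tau a_j^2/\eta}}\dd m.\]
Both sides are smooth in $\tau$ and agree at $\tau=0$. Comparing their derivatives there gives \eqref{eq:key}.

Now take $q=2$ and $\Gamma_{ij}=(a_i-a_j)^2$. By symmetry and the inequality $a_i^2+a_j^2\ge(a_i+a_j)^2/2$,
\[\sum_{i,j}\pi_i\pi_ja_i^2(a_i-a_j)^2\ge\frac14\sum_{i,j}\pi_i\pi_j(a_i^2-a_j^2)^2=\frac12\Var_\pi(a^2).\]
The left side of \eqref{eq:key} is then at least $\frac32\int\Var_\pi(a^2)\dd m$, which proves \eqref{eq:var}.
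\end{proof}

The third lemma collects standard facts on entropic regularization. Fix $\nu\in\PM$ and a segment $u(t)=u(0)+tv$, $t\in[0,1]$, of probability vectors with positive entries. Put $\mu^t=\sum_iu_i(t)\delta_{y_i}$ and
\[\Phi(f):=-\eta\int\ln\sum_ie^{-(a_i^2+f_i)/\eta}\dd\nu,\qquad F_\eta(t):=\sup_{f\in\R^k}\{\Phi(f)-\langle f,u(t)\rangle\}.\]

\begin{lem}\label{lem:dual}
The function $F_\eta$ is smooth and convex, and $|F_\eta(t)-W_2^2(\mu^t,\nu)|\le\eta\ln k$. The supremum is attained at some $f=f(t)$, whose weights $\pi$ satisfy
\begin{align}
\langle h,v\rangle^2&\le F_\eta''(t)\,\frac1\eta\int\Var_\pi(h)\dd\nu\qquad(h\in\R^k),\label{eq:cs}\\
F_\eta'(t)^2&\le F_\eta''(t)\Big[\Big(\frac1\eta\int\Var_\pi(a^2)\dd\nu\Big)^{1/2}+\sqrt{\eta k}\Big]^2,\label{eq:self}\\
\int\E_\pi(a^2)\dd\nu&\le F_\eta(t)+\eta\ln k.\label{eq:cost}
\end{align}
\end{lem}
\begin{proof}
The function $\Phi$ is within $\eta\ln k$ of $\int\min_i(a_i^2+f_i)\dd\nu$, so the approximation follows from Kantorovich duality. We have $\nabla\Phi=\int\pi\dd\nu$ and $\nabla^2\Phi=-Q$, where $Q(h,h'):=\eta^{-1}\int\Cov_\pi(h,h')\dd\nu$. This form is positive definite modulo constant vectors.

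The objective is unchanged when a constant is added to $f$, and it is at most $D^2+\min_if_i-\langle f,u(t)\rangle$. It therefore has a unique maximizer with $\sum_if_i=0$, which is smooth in $t$ by the implicit function theorem. Differentiating $\nabla\Phi(f(t))=u(t)$ gives $\langle h,v\rangle=-Q(h,\dot f)$. Hence
\[F_\eta'=-\langle f,v\rangle,\qquad F_\eta''=Q(\dot f,\dot f),\]
and \eqref{eq:cs} is the Cauchy--Schwarz inequality for $Q$.

For each $z$, the quantity $f_i+a_i^2+\eta\ln\pi_i$ does not depend on $i$. Moreover, $\Var_\pi(\ln\pi)\le\sum_i\pi_i\ln^2\pi_i\le k$. Taking $h=f$ in \eqref{eq:cs} and using Minkowski's inequality gives \eqref{eq:self}. Finally, $\nabla\Phi(f)=u(t)$ implies $F_\eta=\int\E_\pi(a^2+\eta\ln\pi)\dd\nu$, which gives \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
By continuity of $W_2$, it suffices to treat segments $(\mu^t)$ as above. We keep the points $y_i$ fixed and let $\eta\to0$. All error terms below are uniform in $t$.

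(2) If $\nu\le Km$, then \eqref{eq:var} gives $\eta^{-1}\int\Var_\pi(a^2)\dd\nu\le c_pKD^2=1/\beta$. By \eqref{eq:self}, $F_\eta''\ge\beta_\eta(F_\eta')^2$ for constants $\beta_\eta\to\beta$. So $e^{-\beta_\eta F_\eta}$ is concave, and concavity passes to the limit.

(1) Let $\nu=m$. By \eqref{eq:var}, \eqref{eq:self} and \eqref{eq:cost}, there are constants $\delta_\eta\to0$ such that $F_\eta+\delta_\eta>0$ and
\[(F_\eta')^2\le c_p(F_\eta+\delta_\eta)F_\eta''.\]
This says that $(F_\eta+\delta_\eta)^{1-1/c_p}$ is convex. We pass to the limit and note that $2(1-1/c_p)=(2p+1)/(p+2)$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:sharp}}
Take $M=[0,1]$ and $\mathrm dm=px^{p-1}\dd x$. Let $\nu$ be $K$ times the restriction of $m$ to the interval $[x_0,1]$ of mass $1/K$. Let $\mu^t=(1-t)\delta_0+t\,\mathrm{Leb}$ and $F(t)=W_2^2(\mu^t,\nu)$. The monotone coupling gives
\[F(t)=F(0)+t\int_0^1\Big[w^2-2w\Big(1-\frac{t(1-w)}K\Big)^{1/p}\Big]\dd w.\]
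Thus $F'(0)=-2/3$ and $F''(0)=2/(3pK)$. Any expconcavity constant of $F$ is at most $F''(0)/F'(0)^2=3/(2pK)=(1+2/p)\beta$. For $K=1$ we have $F(0)=p/(p+2)$, and convexity of $F^\gamma$ with $\gamma>0$ requires
\[1-\gamma\le\frac{F(0)F''(0)}{F'(0)^2}=\frac3{2(p+2)},\]
that is, $2\gamma\ge(2p+1)/(p+2)$.\qed

\subsection{Proof of Theorem \ref{thm:upper}}
Let $G(\mu):=\sum_{t=1}^n\ln(1-\beta g_t(\mu))$. Since $\Pi_{n+1}$ is a probability measure,
\begin{equation}\label{eq:wealth}
\int e^{G}\dd\Pi_1=1.
\end{equation}
Let $\mu^*$ minimize $\sum_t\ell_t$. By Theorem \ref{thm:convex}, the function
\[\phi(s):=\exp\big(\beta\ell_t(\mu_t)-\beta\ell_t((1-s)\mu_t+s\mu^*)\big)\]
is concave on $[0,1]$. We have $\phi(0)=1$, and $\phi(s)\le e^{-\beta sg_t(\mu^*)}$ by \eqref{eq:sub}. Letting $s\to0$ in $\phi(1)-1\le(\phi(s)-1)/s$ gives $\phi(1)\le1-\beta g_t(\mu^*)$. Hence $\beta R_n\le G(\mu^*)$.

We next replace $\mu^*$ by a measure with $2k$ atoms. By \eqref{eq:mcp}, a closed ball of radius $rD$ has mass at least $r^p$ when $r\le1$. Take $r=k^{-1/p}$. A maximal set of points at mutual distances greater than $2rD$ has at most $k$ elements. So $M$ has a Borel partition into at most $k$ cells, each contained in a closed ball of radius $2rD$.

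In a cell of $\mu^*$-mass $w>0$, draw $\lceil kw\rceil$ points from the conditional law of $\mu^*$ and give each the weight $w/\lceil kw\rceil\le1/k$. All draws are independent. The resulting measure $\hat\mu$ has at most $2k$ atoms and has mean $\mu^*$. Since $\psi_t$ is $2D$-Lipschitz, $g_t(\hat\mu)$ has variance at most $16r^2D^4/k$. On $[-1/2,1/2]$, the second derivative of $\ln(1-x)$ is at least $-4$. Therefore
\[\E\,G(\hat\mu)\ge G(\mu^*)-32\beta^2D^4\,nk^{-1-2/p}\ge G(\mu^*)-8k.\]
Fix a realization $\hat\mu=\sum_{i=1}^{2k}\hat w_i\delta_{\hat y_i}$ with $G(\hat\mu)\ge G(\mu^*)-8k$, adding zero weights if necessary.

Consider the measures $\mu=\sum_iw_i\delta_{y_i}$ such that $d(y_i,\hat y_i)\le D/n$ and $w_i\ge(1-1/n)\hat w_i$ for all $i$. They have prior mass at least $n^{-2kp}n^{-(2k-1)}$. Each satisfies $|g_t(\mu)-g_t(\hat\mu)|\le3D^2/n$ for all $t$, and hence $G(\mu)\ge G(\hat\mu)-3$. By \eqref{eq:wealth},
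\[G(\mu^*)\le8k+3+2k(p+1)\ln n,\]
which proves the theorem.\qed

\subsection{Proof of Proposition \ref{pro:log}}
Put $\Lambda=pK\zeta^2$ and let $\nu\le Km$. If $|h_i-h_j|\le d(y_i,y_j)$ for all $i,j$, then Lemma \ref{lem:margin}(2) and \eqref{eq:key} with $q=0$ give
\[\frac1\eta\int\Var_\pi(h)\dd\nu\le\frac K{2\eta}\int\sum_{i,j}\pi_i\pi_jd^2(y_i,y_j)\dd m\le\frac\Lambda2.\]
Taking the supremum over such $h$ in \eqref{eq:cs} yields $F_\eta''\ge2W_1^2(\mu^0,\mu^1)/\Lambda$. In the limit we obtain, for all $\mu,\mu'\in\PM$ and $s\in[0,1]$,
\[\ell_t((1-s)\mu+s\mu')\le(1-s)\ell_t(\mu)+s\ell_t(\mu')-\frac{s(1-s)}\Lambda W_1^2(\mu,\mu').\]
The rest is the usual analysis of follow-the-leader. Let $L_t=\sum_{s\le t}\ell_s$ and $w=W_1(\mu_t,\mu_{t+1})$. Since $\mu_t$ minimizes $L_{t-1}$, we have $L_{t-1}(\mu_{t+1})-L_{t-1}(\mu_t)\ge(t-1)w^2/\Lambda$. For $t\ge2$, it follows that
\[\ell_t(\mu_t)+L_{t-1}(\mu_t)-L_t(\mu_{t+1})\le2Dw-\frac{(t-1)w^2}\Lambda\le\frac{\Lambda D^2}{t-1}.\]
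For $t=1$ the left side is at most $D^2$. The sum of the left sides over $t\le n$ is $R_n$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}
We build many pairs of outcomes such that one comparator can lean toward either member of each pair, at almost no cost for the other pairs. The first lemma turns such a family into a lower bound.

\begin{lem}\label{lem:red}
Let $\rho\in\PM$ and $\alpha,B>0$. For $1\le i\le k$ and $\e=\pm1$, let $\psi_i$ be a $1$-Lipschitz function, let $\alpha_i\ge\alpha$, and let $\nu_{i,\e}\le Km$ be a probability measure with
\begin{equation}\label{eq:red1}
W_2(\rho,\nu_{i,\e})\le1,\qquad\int\psi_i\dd(\nu_{i,\e}-\rho)=\e.
\end{equation}
Suppose that, for at least half of the vectors $\sigma\in\{\pm1\}^k$, there is $\mu_\sigma\in\PM$ with
\begin{equation}\label{eq:red2}
W_2^2(\mu_\sigma,\nu_{i,\e})\le1-\e\sigma_i\alpha_i+B\alpha^2\qquad\text{for all }i,\e.
\end{equation}
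Then $R^*_n(M,K)\ge\alpha\sqrt{nk}/8$ whenever $k\le n\le k/(4B\alpha)^2$.
\end{lem}
\begin{proof}
Divide the rounds into $k$ blocks of length at least $n/(2k)$. In block $i$, let $\nu_t=\nu_{i,\e_t}$, where the $\e_t$ are independent uniform signs. For every $\mu$,
\[W_2^2(\mu,\nu_{i,\e})\ge2W_1(\mu,\nu_{i,\e})-1\ge1-2\e\int\psi_i\dd(\mu-\rho).\]
So every player has expected total loss at least $n$.

Let $N_i$ be the sum of the signs in block $i$, and let $\sigma_i=\sgn N_i$, with ties broken by fair coins. Then $\sigma$ is uniform and independent of $(|N_i|)_i$. Khintchine's inequality gives $\E|N_i|\ge\frac12\sqrt{n/k}$. Use $\mu_\sigma$ as a comparator when it exists, and $\rho$ otherwise. Since $nB\alpha^2\le\alpha\sqrt{nk}/4$, we find
\[\E R_n\ge\frac12\Big(\frac{\alpha\sqrt{nk}}2-nB\alpha^2\Big)\ge\frac{\alpha\sqrt{nk}}8.\qedhere\]
\end{proof}

Our couplings come from the flow construction of \citet{Moser}.

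\begin{lem}\label{lem:flow}
Let $\rho$ be uniform on a bounded open set $\Omega\subset\R^p$, and let $X$ be a smooth vector field with compact support in $\Omega$. Suppose that $w^0$ and $w^1=w^0-\dv X$ are smooth probability densities with respect to $\rho$, both at least $1/2$. Then $w^0\rho$ is carried to $w^1\rho$ in unit time by a flow whose velocity is $X$ times a factor in $(0,2]$.
\end{lem}
\begin{proof}
The densities $w^t=(1-t)w^0+tw^1$ solve the continuity equation with the smooth velocity $X/w^t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $y=(y',y_p)\in\R^{p-1}\times\R$, and let $|\cdot|$ be the Euclidean norm.

\medskip\noindent\emph{Step 1: the space.}
In the unit sphere of $\R^{p-1}$, consider the caps of radius $1/(4l^2)$ centered at arc length $1/l$ along a fixed great circle, for integers $l\ge l_0$. If $l_0$ is large, these caps and their antipodes are disjoint. Inside the $l$-th cap, pack at least $c(2^l/l^2)^{p-2}$ disjoint closed caps of radius $2^{-l}$, and call $E_l$ their set of centers. For $e\in E_l$, put $\theta_e=2^{-l}$ and $h_e(y)=\langle e,y'\rangle/\cos\theta_e$. Define
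\[\|y\|:=\max\Big\{|y'|,\ |y_p|,\ \sup_{l\ge l_0}\max_{e\in E_l}|h_e(y)|\Big\}.\]
Let $M=\{|y|\le3\}$ with this norm, and let $\rho$ be uniform on $\{|y|<1\}$.

For each $e$, every $y$ decomposes as $u_e(y)U_e+s_e(y)S_e+z$ with $z\in Z_e$, where
\begin{gather*}
u_e=\frac{h_e+y_p}2,\qquad s_e=\frac{h_e-y_p}2,\\
U_e=(e\cos\theta_e,1),\qquad S_e=(e\cos\theta_e,-1),\qquad Z_e=e^\perp\times\{0\}.
\end{gather*}
We always have $\|y\|\ge\max\{|h_e(y)|,|y_p|\}=|u_e(y)|+|s_e(y)|$. Equality holds if the angle between $y'$ and $\pm e$ is at most $\theta_e$, because then $|h_e(y)|\ge|y'|\ge|h_f(y)|$ for every $f\ne e$. In particular, for $z\in Z_e$,
\begin{equation}\label{eq:flat}
\|uU_e+sS_e+z\|=|u|+|s|\qquad\text{if }|u+s|\ge\tfrac12\text{ and }|z|\le\theta_e/4.
\end{equation}
Small displacements along $Z_e$ are thus free for mass that travels close to the direction $\pm U_e$.

\medskip\noindent\emph{Step 2: the outcomes.}
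Fix $\delta\in(0,1)$. From now on, constants may depend on $p$ and $\delta$ but not on $l$, and $l$ is large. Set
\[\theta=2^{-l},\qquad r=\theta^{1+\delta},\qquad b=\theta^{(p-2)/2+\delta},\qquad k=\lfloor\theta^{-(p-2)+\delta}\rfloor,\]
and choose $E\subset E_l$ with $k$ elements. For $e\in E$ and $\e=\pm1$, put $\varsigma_e(y)=\sin(s_e(y)/r)$ and
\begin{align*}
\psi_e(y)&:=u_e(y)+\int_0^{s_e(y)}\sgn\sin(t/r)\dd t,\\
T_{e,\e}(y)&:=y+\e\Big(1-\frac r2|\varsigma_e(y)|\Big)U_e+\e\,\frac r2\,\varsigma_e(y)S_e.
\end{align*}
The function $\psi_e$ is $1$-Lipschitz for $\|\cdot\|$. Let $\nu_{e,\e}$ be the image of $\rho$ under $T_{e,\e}$. It is supported in $M$, since $|T_{e,\e}(y)-y|\le\sqrt2$.

The map $s\mapsto s+\e\frac r2\sin(s/r)$ has derivative at least $1/2$ and fixes the zeros of $\sin(s/r)$. Consequently $T_{e,\e}$ is injective with Jacobian at least $1/2$, which gives $\nu_{e,\e}\le2\cdot3^pm$. It also preserves each slab between consecutive zeros of $\varsigma_e$, which gives $\psi_e\circ T_{e,\e}-\psi_e=\e$. Finally, $\|T_{e,\e}(y)-y\|=1$ by \eqref{eq:flat}. So \eqref{eq:red1} holds.

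\medskip\noindent\emph{Step 3: the comparators.}
Fix a smooth nonzero function $\chi$ with values in $[0,1]$ and compact support in $\{|y|<1\}$. For $\sigma\in\{\pm1\}^E$, define
\[X_e:=br\chi\varsigma_eS_e,\qquad w_e:=-\dv X_e,\qquad\mu_\sigma:=\Big(1+\sum_{f\in E}\sigma_fw_f\Big)\rho.\]
We have $w_f=b\,\mathrm{Im}(A_f\exp(\mathrm is_f/r))$, where $A_f=-\mathrm i\chi-r\partial_{S_f}\chi$. The derivatives of $A_f$ of each order are bounded uniformly in $f$ and $l$. In particular,
\begin{equation}\label{eq:sum1}
\sum_{f\in E}\sup|w_f|^2\le Ckb^2\le C\theta^{2\delta}.
\end{equation}

We claim that, for $f\ne e$, the perturbation $w_f$ can be produced by moving mass along $Z_e$, up to a negligible error. Let $z\in Z_e$ be the unit vector along the component of $f$ orthogonal to $e$. Then
\[\omega:=\frac{s_f(z)}r\ge\frac{|e-f|}{4r}\ge\frac{\theta^{-\delta}}4.\]
For every integer $J\ge1$,
\[A_f\exp(\mathrm is_f/r)=\partial_z\Big(\exp(\mathrm is_f/r)\sum_{j=0}^{J-1}\frac{(-\partial_z)^jA_f}{(\mathrm i\omega)^{j+1}}\Big)+\exp(\mathrm is_f/r)\frac{(-\partial_z)^JA_f}{(\mathrm i\omega)^J}.\]
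Hence $w_f=-\dv X_{ef}+v_{ef}$, where $X_{ef}$ and $v_{ef}$ are smooth and supported in the support of $\chi$, the field $X_{ef}$ takes values in $Z_e$, and
\[|X_{ef}|\le\frac{C_J\,br}{|e-f|},\qquad|v_{ef}|\le C_J\,\theta^{\delta J}.\]
Fix $J=J(p,\delta)$ so that $\sum_{f\ne e}|v_{ef}|\le(br)^2$ for all large $l$.

The set $E$ is $\theta$-separated in a sphere of dimension $p-2$. So at most $C(t/\theta)^{p-2}$ of its points lie within distance $t\ge\theta$ of $e$. As $p-2\ge2$, summing over dyadic values of $t$ gives $\sum_{f\ne e}|e-f|^{-2}\le Cl\,\theta^{-(p-2)}$. Therefore
\begin{equation}\label{eq:sum2}
\sum_{f\ne e}\sup|X_{ef}|^2\le Cl\,\theta^{2+4\delta}\le\theta^{2+2\delta}.
\end{equation}
Call $\sigma$ \emph{good} if
\[\sup\Big|\sum_f\sigma_fw_f\Big|\le\frac14\qquad\text{and}\qquad\sup\Big|\sum_{f\ne e}\sigma_fX_{ef}\Big|\le\frac\theta8\quad\text{for all }e\in E.\]
Let $\sigma$ be uniform. By \eqref{eq:sum1}, \eqref{eq:sum2} and Hoeffding's inequality, each of these $k+1$ sums exceeds half of its threshold at a given point with probability at most $C\exp(-c\theta^{-2\delta})$. Their Lipschitz constants are polynomial in $1/\theta$. A union bound over a net of polynomial size shows that at least half of the vectors $\sigma$ are good. For these, $\mu_\sigma$ is a probability measure.

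\medskip\noindent\emph{Step 4: the loss of a comparator.}
Fix a good $\sigma$ and $e\in E$, and let $Y$ have law $\rho$. We move $Y$ twice, using Lemma \ref{lem:flow}.

First use the field $\sigma_eX_e$. It carries $Y$ to a point $Y+\Delta S_e$ with law $(1+\sigma_ew_e)\rho$. Along a trajectory, $|\frac{\mathrm d}{\mathrm dt}\varsigma_e|\le2b|\varsigma_e|$. So $\varsigma_e$ keeps its sign, and Gr\"onwall's inequality gives
\[\Delta=\sigma_e\sgn(\varsigma_e(Y))\,|\Delta|,\qquad|\Delta|\le3br|\varsigma_e(Y)|\le\frac r2|\varsigma_e(Y)|.\]
This move changes $\psi_e$ by $\sigma_e|\Delta|$. Integrating by parts,
\[\alpha_e:=2\,\E|\Delta|=2\int\psi_ew_e\dd\rho=2br\int\chi|\varsigma_e|\dd\rho.\]
As $l\to\infty$, $\int\chi\varsigma_e^2\dd\rho\to\frac12\int\chi\dd\rho$ uniformly in $e$. Hence $\alpha_e\ge\alpha:=\frac12br\int\chi\dd\rho$.

Then use the field $\sum_{f\ne e}\sigma_fX_{ef}$. We reach a point $Y'=Y+\Delta S_e+z$, with $z\in Z_e$ and $|z|\le\theta/4$, whose law is
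\[\mu':=\mu_\sigma-\Big(\sum_{f\ne e}\sigma_fv_{ef}\Big)\rho.\]
All densities involved in the two moves are at least $1/2$, as the lemma requires. By \eqref{eq:flat}, the second move costs nothing:
\[\|T_{e,\e}(Y)-Y'\|=1-\frac r2|\varsigma_e(Y)|+\Big|\e\,\frac r2\,\varsigma_e(Y)-\Delta\Big|=1-\e\sigma_e|\Delta|.\]
Thus $W_2^2(\mu',\nu_{e,\e})\le1-\e\sigma_e\alpha_e+9(br)^2$. Since $W_1(\mu',\mu_\sigma)\le D(br)^2$, condition \eqref{eq:red2} holds with a constant $B$ independent of $l$.

\medskip\noindent\emph{Step 5: conclusion.}
The number $n_l:=k/(4B\alpha)^2$ is of order $\theta^{-(2p-2+3\delta)}$. Given a large $n$, take the smallest $l$ with $n\le n_l$. Then $n\ge cn_l\ge k$, and Lemma \ref{lem:red} gives
\[R_n^*(M,K)\ge c'k\ge c''\,n^{\frac{p-2-\delta}{2p-2+3\delta}}.\]
The space does not depend on $\delta$, so we may let $\delta\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{pro:square}}
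The upper bound is Theorem \ref{thm:upper} with $p=2$. For the lower bound, we apply Lemma \ref{lem:red} again. Write points as $(u,s)$, with norm $|u|+|s|$, and let $\rho$ be uniform on $(-1,1)^2$. Divide $[-1/2,1/2]$ into $k$ intervals of length $r=1/k$, with midpoints $s_1,\dots,s_k$. Put
\[\psi_i(u,s)=u+|s-s_i|,\qquad T_{i,\e}(u,s)=(u,s)+\e\Big(1-\frac{|s-s_i|}4,\ \frac{s-s_i}4\Big).\]
The map $T_{i,\e}$ sends $(-1,1)^2$ injectively into $M$ and has Jacobian at least $3/4$. So the image $\nu_{i,\e}$ of $\rho$ is at most $6m$, and it satisfies \eqref{eq:red1}.

Let $\chi\ge0$ be smooth, supported in $(-1,1)$ and equal to $1$ on $[-1/2,1/2]$. For a small constant $b>0$ and $\sigma\in\{\pm1\}^k$, set
\[h(s)=br^2\sum_j\sigma_j\,\chi\Big(\frac{2(s-s_j)}r\Big),\qquad H(u,s)=\chi(u)h(s),\]
and $\mu_\sigma=(1+H_{ss}-H_{uu})\rho$, where subscripts on $H$ denote partial derivatives. This density is at least $1/2$ if $b$ is small. Fix $i$ and define
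\[\Theta(u,s)=\sgn(s-s_i)\,\chi(u)\big(h(s)-h(s_i)\chi(s)\big),\qquad X=(H_u+\Theta_s,\ -H_s-\Theta_u).\]
Both $\Theta$ and $H_s$ vanish on the strip $|s-s_i|\le r/4$. Hence $X$ is smooth, and its second component vanishes on that strip. Moreover, $X$ has compact support in $(-1,1)^2$, $|X|\le Cbr$ and $\mu_\sigma=(1-\dv X)\rho$. For $s\ne s_i$,
\[\langle\nabla\psi_i,X\rangle=h(s_i)\big(\chi'(u)\chi(s)-\sgn(s-s_i)\chi(u)\chi'(s)\big)=O(r^2).\]

Let $Y=(u,s)$ have law $\rho$, and let $Y'$ be its image under the flow of Lemma \ref{lem:flow}. If $b$ is small, the first coordinate moves by at most $1/2$ and the second by at most $|s-s_i|/4$. So the coordinates of $T_{i,\e}(Y)-Y$ do not change sign when the subtracted point $Y$ is replaced by $Y'$. Writing $\Delta=\psi_i(Y')-\psi_i(Y)$, we obtain
\[\|T_{i,\e}(Y)-Y'\|=1-\e\Delta,\qquad|\Delta|\le Cr^2,\]
and, integrating by parts,
\[2\,\E\Delta=2\int\psi_i\,(H_{ss}-H_{uu})\dd\rho=\sigma_i\,br^2\int_\R\chi.\]
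Thus \eqref{eq:red2} holds for every $\sigma$, with $\alpha_i=\alpha=bk^{-2}\int_\R\chi$ and $B$ independent of $k$. Take $k=\lceil C'n^{1/5}\rceil$ with $C'$ large enough. For large $n$ we have $k\le n\le k/(4B\alpha)^2$, and Lemma \ref{lem:red} gives $R_n^*(M,6)\ge cn^{1/5}$.\qed

\end{document}
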